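# Learning Many Context and Item Spaces at the Cost of the Largest: A Sparse-Feature Bandit Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The payoff of a recommendation depends on several spaces at once: user profiles, times, places, and one or more trees of item categories. Standard regret bounds depend on the sum of the dimensions of these spaces. We ask whether any number of spaces can be learned separately, so that only the largest dimension $d$ matters. We show that they can when the payoff is mixed Lipschitz, as it is for tensor factorization models of any rank with Lipschitz embeddings. For every $\eta>0$ and every context distribution, our algorithm has regret $O(T^{(d+1)/(d+2)+\eta})$, and the exponent $(d+1)/(d+2)$ cannot be lowered. The main tool is a new theorem of linear algebra. Among roughly $D^{1+\gamma}$ vectors in $\mathbb R^D$, each with a bounded number of nonzero entries, one is a combination of the others with coefficients of total size $D^{o(1)}$. It follows that the $\sqrt D$ amplification of model error, which is unavoidable for general linear bandits, falls to $D^{o(1)}$ for sparse features.

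*Index terms*: Recommender systems; contextual bandits; cluster trees; mixed smoothness; misspecification.

## 1. INTRODUCTION

An online service describes each visit by many attributes. A movie recommender may know the viewer's profile, the hour, the place and the company, and it may classify movies by genre, period and cast. Each attribute ranges over a space of modest dimension, but the product of these spaces is enormous.

Contextual bandit algorithms usually partition this product. For Lipschitz payoffs, the optimal regret exponent is $1-1/(2+d_\Sigma)$, where $d_\Sigma$ is the sum of the dimensions [3][4]. Song, Tekin and van der Schaar [1] objected that merging the spaces slows learning. Their One-Layer Clustering Recommendation (OLCR) algorithm therefore aggregates contexts and clusters items separately. However, its bound and that of its successor [2] still depend on $d_\Sigma$, as they must under a plain Lipschitz assumption. This raises a question: *can all the spaces be learned at the cost of the largest one?*

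For passive estimation, the answer is yes under a *mixed* Lipschitz condition, which limits how the attributes interact. Sparse grids [6] exploit this condition, as do methods for sampling and denoising matrices indexed by trees [7][8][9]. These methods use samples spread over the whole product. A recommender can sample only the contexts that arrive, and it can afford only items that are nearly optimal. Its samples lie in an irregular subset of the product, where sparse-grid interpolation formulas are unavailable.

Another strand of work treats an approximation with $D$ parameters and uniform error $\xi$ as a misspecified linear bandit. The regret is then $\tilde O(\sqrt{DT}+\sqrt D\,\xi T)$ [10][11], and the factor $\sqrt D$ is necessary in general [10][12]. For our problem this gives $T^{3/4}$ when $d=1$ and nothing when $d\ge2$. The amplification is known to be smaller for sparse *parameters* [13], or when well-placed anchor points are assumed to exist [14]. Product kernels [15] require a bounded Hilbert norm, and regression oracles [16] pay a power of the number of arms.

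In this paper we answer the question for any number of spaces. Firstly, we give an algorithm whose exponent depends only on the largest dimension, and which needs neither the Lipschitz constant nor a context density. Secondly, we show that sparse *features* essentially remove the $\sqrt D$ amplification, whatever the set of feature vectors. Thirdly, we prove the fact behind both results: the kernel of every sufficiently wide matrix with sparse columns contains a vector with comparable $\ell_1$ and $\ell_\infty$ norms. The closest results we know concern incoherent matrices [17] and random sparse matrices [18]. Table I compares the approaches.

**Table I. Comparison with existing approaches**

| Approach | Payoff | Regret exponent |
|---|---|---|
| OLCR [1], best tuning | Lipschitz | $1-1/(3+d_\Sigma)$ |
| Partitioning [2][3][4] | Lipschitz | $1-1/(2+d_\Sigma)$ |
| Linear bandit [11] on a sparse grid | Mixed Lipschitz | $\min\{1,\ 1/2+d/4\}$ |
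| This work | Mixed Lipschitz | $1-1/(2+d)+\eta$ |

The proposed algorithm works in batches. It estimates the payoff of a context–cluster pair only when the pair's feature vector is a combination of observed feature vectors with small coefficients. It samples among the clusters that it cannot yet estimate, and it discards clusters that are clearly inferior.

## 2. SYSTEM MODEL

### 2.1. Recommender system

There is a finite item set $\mathcal I$. In period $t$, a context $x_t$ is drawn independently from a fixed, unknown and otherwise arbitrary distribution. The system recommends an item $i_t$ and observes a payoff $y_t\in[0,1]$. Given $(x_t,i_t)$, the payoff is independent of the past and has mean $\mu_{i_t,x_t}$.

### 2.2. Cluster trees

A context–item pair has $r$ attributes $z=(z_1,\dots,z_r)\in\mathcal Z_1\times\dots\times\mathcal Z_r$. Each attribute depends on the context alone or on the item alone. Not every combination of attributes need occur.

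Each $\mathcal Z_l$ has a known cluster tree, that is, a sequence of nested partitions whose layer $0$ is the whole space. For a fixed $\varepsilon\in(0,1)$, layer $j$ has at most $C_0\varepsilon^{-jd_l}$ clusters. As in [1], a cluster in layer $j$ is regarded as having diameter $\varepsilon^j$. Dyadic subdivision gives such a tree for the cube $[0,1]^{d_l}$. We write $d=\max_l d_l$ and $d_\Sigma=\sum_l d_l$.

Given $z,z'$ and a set $G$ of attributes, let $z^G$ agree with $z'$ on $G$ and with $z$ elsewhere.

**Assumption 1 (mixed Lipschitz condition).** The mean payoff is the restriction of a function $\mu$ on $\prod_l\mathcal Z_l$ with the following property. If $F$ is a nonempty set of attributes, and $z_l,z'_l$ share a cluster of layer $j_l$ for each $l\in F$, then
$$\Big|\sum_{G\subseteq F}(-1)^{|G|}\mu(z^G)\Big|\le L\prod_{l\in F}\varepsilon^{j_l}.\tag{1}$$

For $|F|=1$ these are the Lipschitz conditions of [1]. Assumption 1 holds for additive models with Lipschitz components. It also holds for every bounded multilinear form of bounded Lipschitz embeddings $v_1(z_1),\dots,v_r(z_r)$, as in tensor factorization [5]. Indeed, the sum in (1) is then the same form with $v_l(z_l)-v_l(z'_l)$ in each slot $l\in F$. The embeddings may be unknown and of any dimension.

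### 2.3. Problem formulation

We measure the regret against the best item for each context:
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{i\in\mathcal I}\mu_{i,x_t}-\mu_{i_t,x_t}\Big).$$
We take $T\ge2$ to be known. Doubling removes this requirement.

## 3. PROPOSED RECOMMENDATION ALGORITHM

In this section we present the *Sparse-Feature Clustering Recommendation (SFCR)* algorithm and bound its regret. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

The algorithm is given a partition $\mathcal K$ of the items into $K$ clusters. As in [1], it selects a cluster $k$ and recommends a uniformly random item from it, with mean payoff $\mu_{k,x}$. It is also given $s$-sparse features $a(x,k)\in\mathbb R^D$ such that
$$|\mu_{k,x}-\langle a(x,k),u\rangle|\le\xi\quad\text{for all }x,k,\tag{2}$$
where $u$ and $\xi$ are unknown. Under Assumption 1, the features are the cell indicators of a bounded number of product partitions, each fine in some attributes and coarse in others (Appendix C).

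Let $\Lambda\ge1$ be a parameter, and put
$$\delta_m=2^{-m},\qquad \bar m=\lceil\log_2T\rceil,\qquad b=\bar m(\lfloor\log_2K\rfloor+1),\qquad \iota=\ln(2K\bar mT).$$
A batch of periods *$m$-certifies* $(x,k)$ if there are coefficients $\lambda_t$, indexed by the batch, with
$$a(x,k)=\sum_t\lambda_t\,a(x_t,k_t),\qquad \|\lambda\|_1\le\Lambda,\qquad \|\lambda\|_2\le\delta_m/\sqrt\iota.\tag{3}$$
The estimate of $\mu_{k,x}$ is then $\sum_t\lambda_ty_t$, using the solution of least $\ell_2$ norm. The $\ell_1$ bound controls the bias and the $\ell_2$ bound controls the noise.

Each context has a stage $m$, a set $\mathcal A$ of active clusters, and a set $\mathcal U\subseteq\mathcal A$ of clusters not yet estimated at this stage. The algorithm is shown in Table II.

**Table II. Sparse-Feature Clustering Recommendation Algorithm**

```
Every context starts with m = 1 and A = U = all clusters.
for e = 0, 1, 2, ... (until period T), run b batches of 2^e periods:
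    In each period, observe x_t, select k_t uniformly from U(x_t),
        and recommend a random item of k_t.
    After each batch, for every context x with m <= m-bar:
        For each k in U such that the batch m-certifies (x,k),
            store its estimate and remove k from U.
        If U is now empty:
            remove from A each cluster whose estimate is more than
                4*delta_m below the largest estimate in A;
            set m = m + 1 and U = A.
```

The state of a context need only be computed when it arrives, by replaying the completed batches. Each test (3) is a convex program of polynomial size.

**Theorem 1.** Under Assumption 1, for every $\eta\in(0,1]$, SFCR with the features of Appendix C and $\Lambda=T^{\eta/4}$ satisfies
$$R(T)\le C(1+L)\,T^{\frac{d+1}{d+2}+\eta},$$
where $C$ depends only on $\eta,r,d,\varepsilon$ and $C_0$.

*Proof:* See Appendix C.

The exponent $(d+1)/(d+2)$ is optimal, because one attribute already forces it.

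- *A context attribute.* Take two arms and uniform contexts on $[0,1]^d$, with one mean equal to $1/2$ and the other Lipschitz. No smaller exponent is achievable on this class [20].
- *An item attribute.* Take a tree with $K\asymp\varepsilon^{-jd}$ clusters in the layer where $\varepsilon^j\asymp T^{-1/(d+2)}$. Raising the Bernoulli mean of one unknown cluster by $c\sqrt{K/T}$ forces regret $\Omega(\sqrt{KT})$ [21].

Both families satisfy Assumption 1.

The difficulty in Theorem 1 is to show that (3) becomes solvable soon enough. This follows from the next result.

**Theorem 2.** For each integer $s\ge1$ and each $\gamma\in(0,1]$, there is a constant $C$ with the following property. If $M\ge\max\{2000,(4sD)^{1+\gamma}\}$, then every list of $M$ $s$-sparse vectors in $\mathbb R^D$ has a member that is a linear combination of the others, with coefficients of $\ell_1$ norm at most
$$\Lambda_0(M)=\exp\big((\ln\ln M)^C\big).$$

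*Proof:* See Appendix A.

No assumption is made on the sizes of the entries. For $s=2$, the statement reflects the existence of short cycles in graphs with many edges. For $s\ge3$, every dependency may involve polynomially many vectors, so the coefficients must be made small rather than few.

**Theorem 3.** Suppose that (2) holds with $s$-sparse features. Let $M$ be as in Theorem 2, and let $\Lambda\ge\Lambda_0(M)$. Then the regret of SFCR against the best cluster for each context is at most
$$C\Lambda\big(\sqrt{MT}\,\ln^3(KT)+\xi T\big),$$
where $C$ is an absolute constant.

*Proof:* See Appendix B.

Thus the model error is multiplied by $D^{o(1)}$ in place of $\sqrt D$. The theorem applies to any features of bounded sparsity, including tile codings and splines.

## 4. NUMERICAL COMPARISON

Table III evaluates the exponents of Table I, omitting $\eta$. These are values of upper bounds, not simulation results. The OLCR entry optimizes the bound of [1] over its parameters and the choice of layer. The linear bandit entry uses $D\approx\xi^{-d}$ and $\xi=T^{-1/2}$.

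**Table III. Regret exponents**

| Attributes | OLCR | Partitioning | Linear bandit | SFCR |
|---|---|---|---|---|
| 3 of dimension 1 | 5/6 | 4/5 | 3/4 | **2/3** |
| 10 of dimension 1 | 12/13 | 11/12 | 3/4 | **2/3** |
| 3 of dimension 2 | 8/9 | 7/8 | 1 | **3/4** |
| 5 of dimension 3 | 17/18 | 16/17 | 1 | **4/5** |

## 5. CONCLUSIONS

With mixed Lipschitz payoffs, any number of context and item spaces can be learned with the regret exponent of the largest one. The reason is that sparse features permit stable extrapolation on arbitrary sets.

The guarantee is asymptotic, and our constants grow very quickly with $r$ and $1/\eta$. We do not know whether $T^\eta$ can be replaced by a power of $\ln T$, or whether the result extends to adversarial context arrivals.

## APPENDIX

### A. Proof of Theorem 2

We construct weights under which a least-squares projection is bounded in the supremum norm. One row of this projection gives the required combination.

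Three ingredients have known antecedents: the link between small-set expansion and having few large eigenvalues [22], the inclusion–exclusion decomposition of projections [23], and reweighting to flatten leverage [24].

We use Stein's interpolation theorem [25] in its standard form for vector-valued functions. Let $T_\zeta$ be a bounded analytic family of matrices on the strip $0\le\operatorname{Re}\zeta\le1$. Suppose that $\|T_\zeta\|_{p_i\to q_i}\le N_i$ on the line $\operatorname{Re}\zeta=i$, for $i=0,1$. Then $\|T_\theta\|_{p\to q}\le N_0^{1-\theta}N_1^\theta$, where
$$(1/p,\,1/q)=(1-\theta)(1/p_0,\,1/q_0)+\theta(1/p_1,\,1/q_1).$$
A constant family gives the Riesz–Thorin theorem.

Notation in this appendix is local. Call a number *tame* if it is at most $\exp((\ln\ln M)^C)$ for some $C=C(s,\gamma)$. Since $\ln\ln M>2$, constants depending on $s,\gamma$ are tame. Sums and products of boundedly many tame numbers are tame, and so are their powers with exponent $(\ln\ln M)^{O(1)}$.

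Index the vectors by a set $S$ of size $M$. We may assume that none is zero. Splitting entries if necessary, we can write
$$\langle a_z,u\rangle=\sum_{j=1}^s\alpha_j(z)\,u_{c_j(z)},\qquad \alpha_j(z)\ne0,\quad c_j(z)\in\{1,\dots,D\}.$$

#### A.1. Choice of a measure

Let $\nu$ be a probability measure on $S$, and let $J\subseteq[s]=\{1,\dots,s\}$ be nonempty. Join two points $z,z'$ of the support of $\nu$ if $c_j(z)=c_j(z')$ for some $j\in J$. The connected components are the *$J$-components*, and the $\{j\}$-components are the *$j$-cells*. We write $C_J(z)$ for the $J$-component of $z$. Norms on a component $C$ are taken with respect to $\nu_C=\nu(\cdot\mid C)$.

**Lemma 1.** There are $\rho\in(1,2)$ and $C_1\ge1$, depending only on $s,\gamma$, and a probability measure $\nu$ with these properties.

(i) On the support of $\nu$, we have $M^{-2}\le\nu(z)\le M^{-1/(1+\gamma)}$.

(ii) Let $C$ be an $(I\cup I')$-component. If $f\ge0$ is constant on $I$-components and $g\ge0$ is constant on $I'$-components, then $\int fg\,d\nu_C\le C_1\|f\|_\rho\|g\|_\rho$.

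*Proof.* Put $\kappa=\gamma2^{-s}$. Let $H(\nu)$ be the entropy of $z\sim\nu$, and let $H_J(\nu)$ be the entropy of $C_J(z)$. Choose $\nu$ to maximize
$$\Phi=H+\kappa\sum_JH_J.$$
A maximizer exists: components can only split when masses vanish, so $\Phi$ is upper semicontinuous.

Stationarity within the support shows that the left side of
$$\ln\frac1{\nu(z)}+\kappa\sum_J\ln\frac1{\nu(C_J(z))}=\Phi(\nu)\tag{4}$$
is constant there, and averaging over $z$ identifies the constant. We have $\ln M\le\Phi(\nu)\le2\ln M$ and $\nu(z)\le\nu(C_J(z))\le1$. This proves (i).

For (ii), let $J=I\cup I'$. Let $B\subseteq C$ be a union of $I$-components and $B'\subseteq C$ a union of $I'$-components. Put $A=B\cap B'$ and $N=B\cup B'$, and suppose $A\neq\emptyset$. Form $\nu'$ by moving all the mass of $N$ onto $A$, in proportion to $\nu$. Then
$$\mathrm{KL}(\nu'\|\nu)=\nu(N)\ln\frac{\nu_C(N)}{\nu_C(A)}.$$

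First evaluate $\Phi(\nu')$ using the old components. Averaging (4) under $\nu'$ and applying data processing shows that the value is at least $\Phi(\nu)-2\,\mathrm{KL}(\nu'\|\nu)$.

Next, every $j$-cell with $j\in J$ that meets $A$ lies in $N$. So under $\nu'$, the set $A$ is disconnected from $C\setminus N$. Passing to the new components therefore adds at least $\kappa\,\nu(N)\ln(1/\nu_C(N))$. Maximality of $\nu$ now gives
$$\nu_C(B\cap B')\le\nu_C(B\cup B')^{1+\kappa/2}.$$

Let $\beta\le\beta'$ be the $\nu_C$-masses of the two sets. The intersection has mass at most $\min\{\beta,(2\beta')^{1+\kappa/2}\}$. A weighted geometric mean bounds this by $2(\beta\beta')^\theta$, where $\theta=(2+\kappa)/(4+\kappa)>1/2$. Applying the bound to level sets yields
$$\int fg\,d\nu_C\le2\int_0^\infty\nu_C(f>y)^\theta dy\int_0^\infty\nu_C(g>y)^\theta dy.$$
Markov's inequality gives (ii) for any fixed $\rho\in(1/\theta,2)$. ∎

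From now on, $S$ denotes the support of this $\nu$, while $M$ keeps its original value. Let $E_J$ denote conditional expectation given the $J$-component.

#### A.2. Bounds on projections

Fix $\tau>0$. We work in $L^2(\nu;\mathbb C^{s+1})$, with coordinate vectors $e_0,\dots,e_s$. A *system* is a tuple $\psi=(\psi_1,\dots,\psi_s)$ of real functions with $E_{\{j\}}\psi_j^2=1$. Systems form a compact set. Define
$$V_j=\{v\,\psi_j\,(e_0+\tau e_j):\ v\text{ constant on }j\text{-cells}\},\qquad V_J=\sum_{j\in J}V_j.$$
The coordinates $e_1,\dots,e_s$ make this sum direct. Hence $\dim V_J$ does not depend on $\psi$, and the orthogonal projection $\Pi_J$ onto $V_J$ is continuous in $\psi$.

Put $\Pi_\emptyset=0$, and define the operators $Y_J$ by
$$\Pi_J=\sum_{I\subseteq J}Y_I.$$
Each $Y_J$ is self-adjoint, has range in $V_J$, and acts separately on the $J$-components.

For $G\subsetneq J$ we have the identity
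$$Y_J\Pi_G=-\sum_{I\subsetneq J,\ I'\subseteq G,\ I\cup I'=J}Y_IY_{I'}.\tag{5}$$
To prove it, let $W_F$ be the sum of $Y_IY_{I'}$ over all $I$ and all $I'\subseteq G$ with $I\cup I'=F$. Then
$$\sum_{F'\subseteq F}W_{F'}=\Pi_F\Pi_{F\cap G}=\Pi_{F\cap G}.$$
By Möbius inversion, $W_F=Y_F$ if $F\subseteq G$, and $W_F=0$ otherwise. The equation $W_J=0$ is (5).

We will choose positive integers $t_1,\dots,t_s$. On a $J$-component $C$, let $\omega_i$ be the eigenvalues of $Y_J$, with eigenfunctions $\phi_i$ orthonormal in $L^2(\nu_C)$. Define the *leverage*
$$\ell_J(z)=\sum_i\omega_i^{2t_{|J|}}\,|\phi_i(z)|^2.$$
It is read from the diagonal of a power of $Y_J$, so it is continuous in $\psi$.

Call $Z\subseteq S$ *closed* if, for every $j$ and every $j$-cell not contained in $Z$, the function $\psi_j$ vanishes on the intersection of that cell with $Z$. The set $S$ is closed.

**Lemma 2.** There are integers $t_n\le(\ln\ln M)^{O(1)}$ and tame numbers $R_n,B_n\ge1$, independent of $\tau$ and $\psi$, with the following properties. Put $L_n=2^{s+1}R_n$, and let $|J|=n$.

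(a) If $\ell_I\le2L_{|I|}$ everywhere for all nonempty $I\subsetneq J$, then $\int_Z\ell_J\,d\nu\le R_n\nu(Z)$ for every closed $Z$.

(b) If also $\ell_J\le2L_n$ everywhere, then on each $J$-component
$$\|Y_J\|_{\infty\to\infty}\le B_n,\qquad \|Y_J\|_{p\to p'}\le B_n,$$
where $1/p=1/2+1/(4t_n)$ and $p'$ is the conjugate exponent.

*Proof.* We use induction on $n$, keeping $t_n$ and $B_n$ nondecreasing.

For $n=1$, take $t_1=R_1=1$. Then $\ell_{\{j\}}=\psi_j^2$, and (a) follows from the definition of a closed set. For $n\ge2$, we prove (a) in three steps, on a fixed $J$-component $C$.

*Step 1: products improve integrability.* Let $I,I'\subsetneq J$ satisfy $I\cup I'=J$. Put
$$\sigma=\frac1{4t_{n-1}},\qquad \tilde\sigma=\Big(\frac2\rho-1\Big)\sigma,\qquad \frac1p=\frac12+\sigma,\qquad \frac1q=\frac12+\tilde\sigma,$$
so that $p<q<2$. We claim that
$$\|Y_IY_{I'}\|_{q\to q'}\le C_1B_{n-1}^2.\tag{6}$$

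Let $\|f\|_q=\|g\|_q=1$, and set $\bar f=(E_I|f|^p)^{1/p}$ and $\bar g=(E_{I'}|g|^p)^{1/p}$. By Jensen's inequality, both have $L^q$ norm at most $1$. By (b) for $I$ and $I'$, we can write $|Y_If|=\bar fh$ and $|Y_{I'}g|=\bar g\tilde h$, where $E_Ih^{p'}$ and $E_{I'}\tilde h^{p'}$ are at most $B_{n-1}^{p'}$.

Hölder's inequality with exponents $p'$, $p'$ and $1/(2\sigma)$ gives
$$\int\bar f\bar g\,h\tilde h\le\Big(\int\bar f^qh^{p'}\Big)^{1/p'}\Big(\int\bar g^q\tilde h^{p'}\Big)^{1/p'}\Big(\int(\bar f\bar g)^{q/\rho}\Big)^{2\sigma},$$
because $(1-q/p')/(2\sigma)=q/\rho$. Each of the first two factors is at most $B_{n-1}$. The last is at most $C_1$, by Lemma 1(ii). This proves (6).

*Step 2: iteration.* On tuples $f=(f_I)$ indexed by the nonempty proper subsets of $J$, define
$$(Qf)_I=-Y_I\sum_{G\subsetneq J}\ \sum_{I'\subseteq G,\ I\cup I'=J}Y_{I'}f_G.$$
By (6) and the induction hypothesis, $Q$ has tame norm from $L^2$ to $L^{q'}$ and from $L^\infty$ to $L^\infty$. By Riesz–Thorin, a single tame number bounds its norm from $L^v$ to $L^{v/(1-2\tilde\sigma)}$ for all $v\ge2$.

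Take $t_n=\lceil(\ln\ln M)/(2\tilde\sigma)\rceil$. After $t_n$ applications of $Q$, starting from $L^2$, the exponent $v$ is at least $2\ln M$. Every atom has mass at least $M^{-2}$, so for such $v$ we have $\|\cdot\|_\infty\le e\|\cdot\|_v$. Therefore $\|Q^{t_n}\|_{2\to\infty}$ is tame.

*Step 3: comparison of spectra.* Let $Z$ be closed. Each $V_j$ is spanned by functions supported either inside $Z$ or outside $Z$. Hence all the projections commute with multiplication by $1_Z$.

Let $V_I^Z$ consist of the functions in $V_I$ supported on $Z\cap C$. Then $Q$ preserves $\mathcal V=\bigoplus_{I\subsetneq J}V_I^Z$. The sum map $\Sigma:\mathcal V\to V_J^Z$ is onto, and (5) says that $Y_J\Sigma=\Sigma Q$. So the eigenvalues of $Y_J$ on $V_J^Z$, with multiplicity, are among those of $Q$ on $\mathcal V$.

By Schur's inequality, the squared moduli of a matrix's eigenvalues sum to at most its squared Hilbert–Schmidt norm. Consequently
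$$\int_Z\ell_J\,d\nu_C=\operatorname{tr}\big(Y_J^{2t_n}\big|_{V_J^Z}\big)\le\big\|Q^{t_n}|_{\mathcal V}\big\|_{HS}^2\le2^s(s+1)\,\|Q^{t_n}\|_{2\to\infty}^2\,\nu_C(Z).$$
The last inequality holds because the outputs are supported on $Z$ and have at most $2^s(s+1)$ coordinates at each point. Multiplying by $\nu(C)$ and summing over $C$ proves (a), with a tame $R_n$.

*Proof of (b), for every $n\ge1$.* Write $t=t_n$ and $X=\sum_{I\subsetneq J}Y_I$. We have $1-X=(1-\Pi_J)+Y_J$, and these two summands annihilate each other. Hence
$$\Pi_J=1-(1-X)^t+Y_J^t.$$
By induction, $\|X\|_{\infty\to\infty}$ is tame. By Cauchy–Schwarz, $\|Y_J^t\|_{2\to\infty}\le\sqrt{2L_n}$. So $\Pi_J$ and $Y_J=\Pi_J-X$ have tame norms on $L^\infty$.

Finally, consider $T_\zeta=\operatorname{sign}(Y_J)|Y_J|^{2t\zeta}$, taken to be zero on the kernel of $Y_J$. For $\operatorname{Re}\zeta=0$, its $L^2$ norm is at most $1$. For $\operatorname{Re}\zeta=1$, its integral kernel is bounded by $\sqrt{\ell_J(z)\ell_J(z')}$, so $\|T_\zeta\|_{1\to\infty}\le2L_n$. Interpolation at $\zeta=1/(2t)$ gives the second bound in (b). ∎

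#### A.3. Choice of weights

For $w\in(0,1]^S$, let $\psi(w)$ be the system with
$$\psi_j=\frac{w\alpha_j}{\big(E_{\{j\}}(w\alpha_j)^2\big)^{1/2}}.$$

**Lemma 3.** There is $w\in(0,1]^S$ with $\nu(w=1)\ge1/2$ such that $\psi(w)$ satisfies $\ell_J\le L_{|J|}$ everywhere, for every $J$.

*Proof.* For each $J$, choose a continuous function $\chi_J(\psi)\in[0,1]$ such that:

- $\chi_J=1$ if $\ell_I\le L_{|I|}$ everywhere for all nonempty $I\subsetneq J$;
- $\chi_J=0$ if $\ell_I(z)\ge2L_{|I|}$ for some such $I$ and some $z$.

Put $P(z)=\max_J\chi_J\,\ell_J(z)/L_{|J|}$. Whenever $\chi_J>0$, Lemma 2(a) applies. Markov's inequality and a union bound over $J$ therefore show that, for every system and every closed $Z$,
$$\nu\{z\in Z:P(z)\ge1\}\le\nu(Z)/2.\tag{7}$$

For $\delta\in(0,1)$, consider the map $w\mapsto w+1-P$, with $P$ computed from $\psi(w)$ and each coordinate clipped to $[\delta,1]$. By Brouwer's theorem, it has a fixed point $w_\delta\in[\delta,1]^S$. At this point,
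$$w_\delta(z)<1\ \Rightarrow\ P(z)\ge1,\qquad\quad w_\delta(z)>\delta\ \Rightarrow\ P(z)\le1.$$

Let $\delta\to0$ along a sequence on which $w_\delta\to w$ and $\psi(w_\delta)\to\psi$. Put $Z=\{w=0\}$. In a cell not contained in $Z$, the denominator in the definition of $\psi_j$ stays bounded away from zero. So $Z$ is closed for $\psi$. By continuity, $P\ge1$ on all of $Z$, and (7) forces $Z=\emptyset$.

Thus $w>0$, $\psi=\psi(w)$, and $P\le1$ everywhere. Induction on $|J|$ gives $\chi_J=1$ and $\ell_J\le L_{|J|}$. Since $P\ge1$ on $\{w<1\}$, applying (7) with $Z=S$ gives $\nu(w<1)\le1/2$. ∎

#### A.4. Conclusion of the proof

Take $w$ from Lemma 3. By Lemma 2(b), $\Pi=\Pi_{[s]}$ satisfies $\|\Pi\|_{\infty\to\infty}\le2^sB_s$. Let $\Pi_{00}(z,z')$ denote the entries of its matrix between $e_0$-coordinates. These entries are real.

The diagonal entries of $\Pi$ are nonnegative and sum to $\dim V_{[s]}\le sD$. By Lemma 1(i), the set $\{w=1\}$ has at least $M^{1/(1+\gamma)}/2\ge2sD$ points. So it contains a point $z_0$ with $0\le\Pi_{00}(z_0,z_0)\le1/2$.

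For every $u\in\mathbb R^D$, the function
$$f(z)=w(z)\sum_j\alpha_j(z)\,u_{c_j(z)}\,(e_0+\tau e_j)$$
lies in $V_{[s]}$. Put $\beta_z=\Pi_{00}(z_0,z)w(z)$. The $e_0$-coordinate of the equation $f(z_0)=(\Pi f)(z_0)$ gives
$$\langle a_{z_0},u\rangle=\sum_z\beta_z\langle a_z,u\rangle+O(\tau),\qquad \|\beta\|_1\le2^sB_s,\qquad 0\le\beta_{z_0}\le\tfrac12.$$
Neither $B_s$ nor the implied constant depends on $\tau$.

Let $\tau\to0$ along a sequence on which $z_0$ is constant and $\beta$ converges. We obtain
$$a_{z_0}=\sum_{z\ne z_0}\frac{\beta_z}{1-\beta_{z_0}}\,a_z.$$
The coefficients have $\ell_1$ norm at most $2^{s+1}B_s$, which is tame. ∎

### B. Proof of Theorem 3

Elimination in stages goes back to [19], and its tolerance of an unknown $\xi$ is shown in [11]. We first convert Theorem 2 into a leave-one-out bound.

**Lemma 4.** Let $N\ge1$ be an integer. Call a member of a list of $s$-sparse vectors *good* if it is a combination of the others with $\|\lambda\|_1\le\Lambda$ and $\|\lambda\|_2\le\Lambda/\sqrt N$. In every list, fewer than $4MN$ members are not good.

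*Proof.* Say that a list *expresses* a vector if the vector is a combination of the list with $\|\lambda\|_1\le\Lambda$. In a list of $2M$ vectors, fewer than $M$ are not expressed by the others. Otherwise, $M$ such vectors would contradict Theorem 2.

Now take any list of $4MN$ vectors. By symmetry, a random member is expressed by $2M-1$ random other members with probability at least $1/2$. Fix a member for which this probability is at least $1/2$, and draw $2N$ disjoint random groups of $2M-1$ other members. In some outcome, at least $N$ groups express it. Averaging $N$ representations with disjoint supports shows that this member is good.

So every list of $4MN$ vectors has a good member. Applying this to the members of the original list that are not good proves the lemma. ∎

*Time spent at each stage.* Put $n_m=4M\lceil\Lambda^24^m\iota\rceil$. Consider a batch of length $2^e$, and condition on the earlier batches. Let $x$ be an independent test context, and draw $k$ uniformly from $\mathcal U(x)$. The test pair and the pairs in the batch are i.i.d. By Lemma 4 and exchangeability, the batch fails to $m$-certify $(x,k)$ with probability at most $n_m/2^e$.

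Say that the batch *succeeds* for $x$ if it certifies at least half of $\mathcal U(x)$ at the current stage of $x$. An $m$-certificate is also a certificate for every earlier stage. Hence the probability that $x$ is at stage at most $m$ and the batch does not succeed is at most $2n_m/2^e$.

A stage ends after at most $\lfloor\log_2K\rfloor+1$ successes. So if $x$ is at stage at most $m\le\bar m$ after the $b$ batches of length $2^e$, one of those batches did not succeed. This has probability at most $2bn_m/2^e$.

Each arriving context is independent of the completed batches. Thus the $b$ batches of length $2^{e+1}$ contain, in expectation, at most $4b^2n_m$ periods at stage $m$. The batches of length $1$ contain only $b$ periods, and there are at most $\bar m+1$ batch lengths. The expected number $T_m$ of periods at stage $m\le\bar m$ therefore satisfies
$$T_m\le\Gamma4^m,\qquad \Gamma=32\,b^2(\bar m+1)M\Lambda^2\iota.\tag{8}$$

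*Loss at each stage.* Put $\xi'=(\Lambda+1)\xi$. By (2) and (3), each estimate has bias at most $\xi'$.

Fix $x$. Whether an estimate is stored after a batch, and with which coefficients, is determined by the earlier batches and the pairs $(x_t,k_t)$ of that batch. Given these, the payoffs in the batch are independent. By Hoeffding's inequality, the noise in a stage-$m$ estimate exceeds $\delta_m$ in absolute value with probability at most $2e^{-2\iota}$. Each pair $(k,m)$ is estimated at most once. So with probability at least $1-1/T$, every estimate for $x$ has error at most $\delta_m+\xi'$, where $m$ is its stage.

Work on this event, and fix a best cluster for $x$. If it is active at stage $m$, every survivor of that stage has loss at most $6\delta_m+2\xi'$. If it is removed at stage $m$, then $\delta_m<\xi'$, so all survivors have loss at most $8\xi'$. In either case, a cluster selected at any stage $m$ has loss at most $12\delta_m+8\xi'$.

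*Summation.* Put $y=\sqrt{\Gamma/T}$, which exceeds $\delta_{\bar m+1}$. Applying (8) to the stages with $\delta_m>y$ gives
$$\sum_m\delta_mT_m\le2\Gamma/y+yT=3\sqrt{\Gamma T}.$$
The regret is therefore at most $36\sqrt{\Gamma T}+8\xi'T+1$. Since $\Gamma=O(M\Lambda^2\ln^6(KT))$, the theorem follows. ∎

### C. Proof of Theorem 1

We use the sparse-grid expansion [6], with widely spaced layers so that the sparsity stays bounded.

Let $q=\lceil2r/\eta\rceil$, and let $g$ be the least positive integer with $\varepsilon^{gq}\le T^{-1/(d+2)}$. Choose a representative point in every cluster of every tree. For $0\le j\le q$, let $A_{l,j}$ be the operator that replaces the argument $z_l$ by the representative of its cluster in layer $jg$. Put $A_{l,-1}=0$, and let $A_{l,q+1}$ be the identity. Telescoping in each attribute gives
$$\mu=\sum_{\mathbf j\in\{0,\dots,q+1\}^r}\mu_{\mathbf j},\qquad \mu_{\mathbf j}=\prod_{l=1}^r\big(A_{l,j_l}-A_{l,j_l-1}\big)\,\mu.$$

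Write $n(\mathbf j)=\sum_l\max\{j_l-1,0\}$. For $\mathbf j\ne0$, Assumption 1 gives $|\mu_{\mathbf j}|\le L\varepsilon^{g\,n(\mathbf j)}$. Discarding the terms with $n(\mathbf j)\ge q$ causes a uniform error of at most
$$\xi=L(q+2)^r\,T^{-1/(d+2)}.$$

Each remaining term has all $j_l\le q$ and $\sum_lj_l\le q+r$. It is constant on the cells of the product of the layers $j_1g,\dots,j_rg$. This partition has at most $C_0^r\varepsilon^{-gd(q+r)}$ cells. We take the cell indicators of all these partitions as features. They are $s$-sparse, with
$$s=(q+1)^r,\qquad D=O\big(T^{\frac d{d+2}+\frac\eta2}\big).$$

Place two items in the same member of $\mathcal K$ if they share a cluster of layer $gq$ in every item tree. Then $K=T^{O(1)}$, and items in the same member have identical features. So (2) holds, and the best cluster is within $2\xi$ of the best item.

Apply Theorem 3 with $\gamma=\eta/4$ and the least admissible $M$. Since $M=T^{O(1)}$, we have $\Lambda_0(M)\le T^{\eta/4}$ for all $T$ beyond a threshold that depends only on $\eta,r,d,\varepsilon,C_0$. Smaller $T$ are absorbed in the constant. Finally,
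$$\sqrt{MT}=O\big(T^{\frac{d+1}{d+2}+\frac\eta2}\big),\qquad \xi T=O\big(L\,T^{\frac{d+1}{d+2}}\big).$$
Multiplying by $\Lambda=T^{\eta/4}$ and absorbing the logarithms proves the theorem. ∎
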